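# The Quadratic Limit of Trajectory-Aware Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy multistep methods cut their eligibility traces to keep them bounded, and cutting slows the propagation of credit. Per-decision methods such as Retrace choose each cut from the current action. *Trajectory-aware* methods may consult the whole history, but the size of this advantage has not been determined. In this paper, we determine it for policy evaluation with bounded traces under the standard convergence condition. If Retrace has speedup $\sigma_R$ over one-step backups, then no such method has speedup above $O(\sigma_R^2)$, on any MDP. As the discount factor tends to one, the bound becomes $\frac12\sigma_R^2+\sigma_R+\frac23$, and we construct problems on which Recency-Bounded Importance Sampling (RBIS) comes within an additive $\frac53$ of it. We then ask how much memory the advantage requires at effective horizon $H$. Finite-state rules need $\Omega(\sqrt H)$ states, and no constant number of linearly updated eligibility vectors suffices. Finally, we construct a rule with $O(\log^2H)$ eligibility vectors that is within a constant factor of optimal on every problem.

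## 1. Introduction

Multistep temporal-difference (TD) methods pass a reward back through many decisions in one update. When the behavior policy differs from the target policy, this credit must be reweighted. Importance Sampling (IS) gives the exact weights, but they can grow exponentially along a trajectory. Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) therefore reduce each IS ratio to at most one. A large ratio can then never compensate for an earlier small one.

Several authors have proposed to recover this loss by using the history. Munos et al. (2016) proved that history-dependent cuts converge for policy evaluation, and suggested clipping the running product. Yu et al. (2018) related such cuts to randomized stopping times and argued that Retrace is too conservative. Daley et al. (2023) developed the general trajectory-aware operator and introduced RBIS, which outperformed Retrace in their experiments. Daley et al. (2024) showed that violating the associated convergence condition can cause divergence.

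These results do not quantify how much faster a history-dependent rule can be. The closest lower bound we know, due to Rowland et al. (2020), is a worst-case trade-off among contraction, variance, and bias. It does not compare two classes of rules on the same MDP. A quadratic gap is plausible, because stepwise and whole-path distances between processes can differ by a square root of the path length (Kontorovich, 2025; Beiglböck & Zona, 2025). Adding memory to a Markov chain has a similar limit (Chen et al., 1999). However, the convergence rate of a multistep operator is a spectral radius, which can be governed by rare trajectories spanning many cuts.

We prove that the advantage is at most quadratic on every finite MDP, and we find the first two terms of the best long-horizon bound. We also bound the advantage of rules with limited memory. Finally, we construct a trajectory-aware rule that is optimal up to a constant factor and has an exact linear backward view of polylogarithmic size. Its separation from finite-state rules parallels the one between classical and quantum automata that test a coin (Hellman & Cover, 1970; Aaronson & Drucker, 2011), and we borrow ideas from both works.

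## 2. Preliminaries

A *problem* consists of a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$, a target policy $\pi$, and a behavior policy $\mu$. We assume $\mu(a|s)>0$ whenever $\pi(a|s)>0$. Let $\eta:=1-\gamma$ and $H:=1/\eta$. We write $X_t:=(S_t,A_t)$, $\mathcal F_t:=(X_0,\dots,X_t)$, $\rho_t:=\pi(A_t|S_t)/\mu(A_t|S_t)$, and $\Pi_t:=\rho_1\cdots\rho_t$. The matrix $P_\pi$ gives the transitions between state-action pairs under $\pi$.

A *rule* specifies traces $\beta_t=\beta(\mathcal F_t)$ with $\beta_0=1$. Its operator (Daley et al., 2023) is
$$
(\mathcal MQ)(x):=Q(x)+\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t\beta_t\delta^\pi_t\,\Big|\,X_0=x\Big],
$$
where $\delta_t^\pi:=R_t+\gamma\sum_a\pi(a|S_{t+1})Q(S_{t+1},a)-Q(X_t)$.

**Condition 2.1** (cap $B\ge1$). $0\le\beta_t\le\min(B,\ \beta_{t-1}\rho_t)$ for all $\mathcal F_t$ and all $t\ge1$.

This is the convergence condition of Daley et al. (2023), together with a bound on the traces. We call a rule *admissible* if it satisfies Condition 2.1 with $B=1$. Tree Backup, Retrace, Recursive Retrace, and RBIS are all admissible. We take $\lambda=1$ throughout. Retrace, $\beta_t=\beta_{t-1}\min(1,\rho_t)$, then has the largest admissible per-decision traces. RBIS, $\beta_t=\min(1,\beta_{t-1}\rho_t)$, has the largest admissible traces overall.

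Under $\pi$, the ratio $q_t:=\beta_t/\Pi_t$ is nonincreasing. In the spirit of Yu et al. (2018), let $\tau$ be the first time that $q_t$ falls below an independent uniform variable on $(0,1)$. Given the trajectory, $\tau>t$ with probability $q_t$. The error obeys $\mathcal MQ-Q^\pi=Z(Q-Q^\pi)$ (Munos et al., 2016, Lemma 1), where
$$
(Zg)(x)=\sum_{t\ge1}\gamma^t\,\mathbb E_\mu\big[(\beta_{t-1}\rho_t-\beta_t)g(X_t)\big]=\mathbb E_\pi\big[\gamma^\tau g(X_\tau)\big].
$$
Expectations are conditioned on $X_0=x$, and the event $\tau=\infty$ contributes zero.

The asymptotic convergence rate of $\mathcal M$ is the spectral radius $\operatorname{sr}(Z)$. We define the *speedup* of a rule as
$$
\sigma(\beta):=\frac{1-\operatorname{sr}(Z)}{1-\gamma}\in[1,H].
$$
When $\sigma\ll H$, one application of $\mathcal M$ is worth about $\sigma$ one-step backups. Let $\sigma_R$ be the speedup of Retrace, and let $\sigma^*$ be the supremum over admissible rules, including rules tailored to the problem.

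The row sums of $Z$ are $1-\eta L(x)$, where
$$
L(x):=\sum_{t\ge0}\gamma^t\,\mathbb E_\mu[\beta_t]=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[q_t].
$$
Hence $\sigma=L$ whenever $L$ is constant. We also use three Perron–Frobenius facts about a nonnegative matrix $N$. It has a nonnegative eigenvector for $\operatorname{sr}(N)$. If $Ng\ge cg$ for a nonzero $g\ge0$, then $\operatorname{sr}(N)\ge c$. If $Ng\le cg$ for some $g>0$, then $\operatorname{sr}(N)\le c$.

## 3. The Value of Trajectory Awareness

We illustrate the advantage in a one-state MDP that we call the Coin Problem. There are two actions, and $\pi(a_1)=\mu(a_2)=p:=(1+d)/2$ for some $d\in(0,1)$. Let $r:=(1-p)/p$, so that $1-r=d/p$. The ratios of $a_1$ and $a_2$ are $1/r$ and $r$.

For Retrace, $\mathbb E_\mu[\min(1,\rho)]=1-d$. Therefore $\sigma_R=1/(\eta+\gamma d)$, which increases to $1/d$ as $\gamma\to1$.

For RBIS, $q_t=1/\max_{i\le t}\Pi_i$. Consider the walk that steps up on $a_1$ and down on $a_2$. Then $\tau$ is the time at which the walk first reaches an independent random level, which exceeds $j$ with probability $r^j$. Climbing one level takes $1/d$ steps on average under $\pi$, so as $\gamma\to1$,
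$$
\sigma(\mathrm{RBIS})\ \uparrow\ \mathbb E_\pi[\tau]=\frac{1}{d(1-r)}=\frac{1+d}{2d^2}. \tag{1}
$$
Retrace pays for every upward step, while RBIS pays only for new records.

We call the problem with $d=(4H-3)^{-1/2}$ the *critical* Coin Problem. Equivalently, $\gamma=r/(1-r+r^2)$. The expected discount $\varphi$ accrued while climbing one level is the root in $(0,1)$ of $\varphi=\gamma(p+(1-p)\varphi^2)$, which is now $\varphi=r$. Thus $\mathbb E_\pi[\gamma^\tau]=(1-r)\varphi/(1-r\varphi)=1-p$, and
$$
\sigma_R\le2\sqrt H,\qquad \sigma^*\ge H/2. \tag{2}
$$

## 4. Trace Rules with Limited Memory

The implementation of RBIS by Daley et al. (2023) updates a separate trace for every past visit. We consider two classes of rules with a fixed amount of memory. Their parameters may depend on the problem, and both contain the per-decision rules at $m=1$.

**$m$-state rules:** $\beta_t=\mathbb E\big[\prod_{i=1}^tc(M_{i-1},X_i,M_i)\mid\mathcal F_t\big]$, with $0\le c(\cdot,X_i,\cdot)\le\rho_i$. The memory $M_t$ takes $m$ values. It has a fixed initial distribution, and is updated by a fixed, possibly random, function of $(M_{t-1},X_t)$. Counters and finite windows are examples.

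**$m$-vector rules:** $\beta_t=u^\top\Phi(X_t)\cdots\Phi(X_1)b$ for $t\ge1$, where $u,b\in\mathbb R^m$ and each $\Phi(x)$ is a real $m\times m$ matrix. These rules have an exact backward view with $m$ eligibility vectors:
$$
e_t(x)=\gamma\,\Phi(X_t)e_{t-1}(x)+\mathbf 1\{X_t=x\}\,b .
$$
The eligibility of $x$ is $u^\top e_t(x)+(1-u^\top b)\mathbf 1\{X_t=x\}$. Every $m$-state rule is an $m$-vector rule, but the latter may also use cancellations.

## 5. Speedup Analysis

In this section, we bound the speedup of arbitrary rules and then of the two restricted classes.

### 5.1. Speedup with Unlimited Memory

Our main tool reduces a statement about all history-dependent rules to one inequality per state. For $0<\alpha\le\zeta<1$, define
$$
f(\rho):=\begin{cases}\rho^{-\alpha},&0<\rho\le1,\\ \max\{\rho^{-\alpha},\ 1-\zeta+\zeta/\rho\},&\rho>1.\end{cases}
$$

**Lemma 5.1.** *Let $w>0$ be a function on state-action pairs such that*
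$$
\gamma\,\mathbb E_{a\sim\pi(\cdot|s)}\big[w(s,a)^2f(\rho(s,a))\big]\le1\quad\text{for every state } s. \tag{3}
$$
*If $\operatorname{sr}(\gamma P_\pi\operatorname{diag}w)\ge1$, then every rule satisfying Condition 2.1 has $\operatorname{sr}(Z)\ge(1-\zeta)B^{-\alpha}$.*

The proof, in Appendix A.1, tests $Z$ on the *square* of a Perron vector. We apply it to the Perron vector of Retrace.

**Theorem 5.2.** *Let $U:=\frac12\sigma_R^2+\sigma_R+\frac23$. On every problem, every rule satisfying Condition 2.1 has*
$$
\sigma(\beta)\le10\,U\,(1+\ln B).
$$
*If $H\ge10U$, then moreover*
$$
\sigma(\beta)\le U\Big(1+\frac{15U}{H}\Big)(1+\ln B).
$$

*Proof.* If $H<10U$, the first claim follows from $\sigma\le H$. Otherwise it follows from the second, which we now prove.

Let $\epsilon:=\eta U\le\frac1{10}$, $\zeta:=\epsilon(1+15\epsilon)\le\frac14$, and $z:=1-\zeta$. The function $(1-\frac52\epsilon)^3(1+15\epsilon)$ is log-concave and is at least $1$ at both ends of $[0,\frac1{10}]$. Since $z\ge1-\frac52\epsilon$, this gives $\eta U/z^3\le\zeta$.

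Retrace has spectral radius $z_R=1-\eta\sigma_R$. Because $U\ge2\sigma_R$, we have $z_R^2\ge1-2\eta\sigma_R\ge z$. Put $y:=1-1/\rho$ and $k:=\max(y,0)$. Retrace stops at each step with probability $k$, so its matrix satisfies $Z_Rg=\gamma P_\pi(kg+(1-k)Z_Rg)$. Its Perron vector $h$ therefore obeys
$$
h=\gamma P_\pi(wh),\qquad w:=1-k+k/z_R . \tag{4}
$$
Thus $\operatorname{sr}(\gamma P_\pi\operatorname{diag}w)\ge1$. By convexity, $w^2\le1-k+k/z_R^2\le1+2\eta\sigma_Rk/z$.

To verify (3), choose
$$
\alpha:=\frac{\eta\sigma_R^2}{2z^3},\qquad v:=\frac{2z^2}{\sigma_R},\qquad \ell_\pm:=\alpha\Big(1\pm v+\frac{v^2}3\Big).
$$
Then $\ell_->0$, $\ \ell_+-\ell_-=2\eta\sigma_R/z$, $\ \alpha v^2/2=\eta z$, and
$$
\alpha\le\ell_+=\eta\Big(\frac{\sigma_R^2}{2z^3}+\frac{\sigma_R}z+\frac{2z}3\Big)\le\frac{\eta U}{z^3}\le\zeta .
$$
For real $t$ and $\theta=t+t^2/3$, we have $\theta-\ln(1+\theta)\le t^2/2$. Indeed, the right side minus the left vanishes at $t=0$ and has derivative $t^3/(9(1+\theta))$. For $\ell=\ell_\pm$, the Bernoulli relative entropy therefore satisfies
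$$
\operatorname{kl}(\alpha\|\ell)=\int_\alpha^\ell\frac{t-\alpha}{t(1-t)}\,dt\le\frac{\ell-\alpha-\alpha\ln(\ell/\alpha)}z\le\frac{\alpha v^2}{2z}=\eta .
$$
The weighted AM–GM inequality now gives
$$
1-\ell_\pm y=(1-\ell_\pm)+\ell_\pm/\rho\ \ge\ e^{-\operatorname{kl}(\alpha\|\ell_\pm)}\rho^{-\alpha}\ \ge\ \gamma\rho^{-\alpha}.
$$
If $\rho\le1$, then $w=1$, and so $\gamma w^2f\le1-\ell_-y$. If $\rho>1$, then $k=y$, and $\ell_+\le\zeta$ gives $\gamma f\le1-\ell_+y\le1$. Hence again
$$
\gamma w^2f\le1-\ell_+y+(\ell_+-\ell_-)y=1-\ell_-y .
$$
In every state $\mathbb E_\pi[y]\ge0$, which proves (3). Lemma 5.1 yields $\operatorname{sr}(Z)\ge(1-\zeta)B^{-\alpha}\ge1-\zeta(1+\ln B)$, as claimed. ∎

The theorem needs no mixing assumption and no bound on the ratios. Whenever $\sigma_R$ stays bounded as $\gamma\to1$, it gives $\sigma^*\le\frac12\sigma_R^2+\sigma_R+\frac23+o(1)$.

### 5.2. Speedup with Limited Memory

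We now return to the Coin Problem. An admissible rule must stop early if $a_1$ occurs unusually often. As in Hellman & Cover (1970), a small automaton cannot detect a small change in this frequency.

**Theorem 5.3.** *On the Coin Problem, every admissible $m$-state rule has $\sigma(\beta)\le e\,m\,\sigma_R$.*

*Proof.* Define $N_a(i,j):=\gamma\Pr(j\mid i,a)\,c(i,a,j)/\rho(a)$, whose row sums are at most $\gamma$. For an action distribution $\nu$, let $N_\nu:=\sum_a\nu(a)N_a$ and
$$
L_\nu:=\sum_{t\ge0}\gamma^t\,\mathbb E_\nu[q_t]=b^\top(I-N_\nu)^{-1}\mathbf 1,
$$
where $b$ is the distribution of $M_0$. Note that $L_\pi=\sigma(\beta)$.

We use the all-minors matrix-tree theorem (Chaiken, 1982), whose variables here are the off-diagonal entries of $N_\nu$ and the deficits $1-\sum_jN_\nu(i,j)$. It states that $\det(I-N_\nu)$ and the entries of the adjugate are homogeneous polynomials in these variables, with nonnegative coefficients and degrees $m$ and $m-1$. Each variable is a nonnegative linear function of $\nu$. Therefore $c_-\pi\le\nu\le c_+\pi$ implies $L_\pi\le c_+^m\,c_-^{1-m}L_\nu$.

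Take $c_+=1+(1-p)/m$, $c_-=1-p/m$, and $\nu=(c_+p,\ c_-(1-p))$. Then $c_+^mc_-^{1-m}\le e^{1-p}e^p=e$ and $\mathbb E_\nu[1/\rho]=1-d/m$. Admissibility gives $q_t\le1/\Pi_t$, so $L_\nu\le1/(\eta+\gamma d/m)\le m\sigma_R$. ∎

Cancellations invalidate this argument for $m$-vector rules. Nevertheless, no fixed $m$ reaches the exponent in (1).

**Theorem 5.4.** *On the Coin Problem, every admissible $m$-vector rule has $\sigma(\beta)\le1000\,m^3\,d^{-2+3^{1-m}}$.*

*Proof (sketch; full proof in Appendix A.2).* A large speedup requires the mean of $\Phi$ to have an eigenvalue very close to $1$. A trace inequality shows that such eigenvalues cannot be far from the rest of the spectrum. In units of $d^2$, the distance to $1$ can at most be roughly cubed from one eigenvalue to the next, until it reaches order $1/d$. There are only $m$ eigenvalues with which to get there. ∎

Combining these theorems with (2) and $H\le d^{-2}\le4H$ gives the following.

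**Corollary 5.5.** *On the critical Coin Problem, $\sigma(\beta)/\sigma^*$ is at most $4em/\sqrt H$ for admissible $m$-state rules, and at most $8000\,m^3H^{-3^{-m}}$ for admissible $m$-vector rules. A constant fraction of $\sigma^*$ therefore requires $\Omega(\sqrt H)$ states or $\Omega(\log\log H)$ vectors.*

### 5.3. Examples of Tightness

Equation (1) matches the leading term of Theorem 5.2. A chain of states matches the second term as well.

**Example 5.6** (Ladder). For every $\bar\sigma>1$, there is a sequence of deterministic two-action MDPs with policies along which $\lim_{\gamma\to1}\sigma_R$ tends to $\bar\sigma$, while
$$
\lim_{\gamma\to1}\sigma(\mathrm{RBIS})\ge\tfrac12\bar\sigma^2+\bar\sigma-1 .
$$
We give the construction in Appendix B. The long-horizon bound is thus within $\frac53$ of the best possible.

**Example 5.7** (Larger Caps). On the Coin Problem, let $\beta_t=\min(B,\beta_{t-1}\rho_t)$ with $B=r^{-j}$. This raises the stopping level by $j$ and adds $j/d$ to (1). As $d\to0$, the limiting speedup is $(\frac12+o(1))\sigma_R^2(1+\ln B)$. The dependence on $B$ in Theorem 5.2 is therefore asymptotically exact.

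**Example 5.8** (Counter). On the Coin Problem, keep a counter in $\{0,\dots,m-1\}$ that starts at $0$. On $a_2$, use $c=r$ and increment the counter if possible. On $a_1$, use $c=1/r$ and decrement it if it is positive, and use $c=1$ otherwise. The rule is admissible because $\beta_t\le r^{M_t}$.

Under $\pi$, the rule stops only from $0$, with probability $d$ per visit. Upward and downward crossings of each edge balance, so value $j$ is visited $r^j/d$ times on average. The limiting speedup is $(1+r+\dots+r^{m-1})\sigma_R$. Letting $d\to0$ shows that Theorem 5.3 is tight up to the factor $e$.

### 5.4. Discussion

**Role of the cap.** The separation from per-decision methods concerns traces that are bounded on every trajectory. If only $\mathbb E_\mu[\beta_t^2]\le1$ is required, the per-decision rule $\lambda^t\Pi_t$ with $\lambda=\mathbb E_\mu[\rho^2]^{-1/2}$ already has limiting speedup of order $d^{-2}$ on the Coin Problem.

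**Rules not covered.** Truncated IS and $\mathrm Q^\pi(\lambda)$ can violate Condition 2.1. Theorems 5.3 and 5.4 do not apply to nonlinear recursions with real-valued memory, such as RBIS itself or the scheme of Yu et al. (2018).

## 6. Wave-Packet Importance Sampling

We now show that eligibility vectors can be far more economical than memory states. For RBIS, $q_t$ is the probability that $\ln\Pi_t$ has not yet crossed a random threshold. We replace this probability by the squared norm of a polynomial "wave packet," which each $\ln\rho_t$ moves along an interval. A packet that reaches an endpoint develops high-degree components, and we damp these away.

The use of rotations as an analog counter comes from Aaronson & Drucker (2011). Polynomial approximations of a shift appear in Voelker et al. (2019), and damping the high modes is a form of spectral viscosity (Tadmor, 1989). Our task is to make Condition 2.1 hold exactly for every sequence of ratios, while losing little on typical ones.

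We work in $L^2[-1,1]$ with variable $y$. Let $\phi_j:=(1-y^2)p_j$, where $p_0,p_1,\dots$ are the orthonormal polynomials for the weight $(1-y^2)^2$. Fix $n\ge1$, and set
$$
N:=n+4,\qquad \kappa:=\big(5(N+2)^2H\big)^{1/n}\in[1,\ 245H^{1/n}].
$$
Let $\mathsf P$ be the orthogonal projection onto $E:=\operatorname{span}(\phi_0,\dots,\phi_N)$. Define operators on $E$ by
$$
Gg:=\mathsf P\big((4\kappa+y)g'+g/2\big),\qquad \Lambda\phi_j:=\lambda_j^2\phi_j,\qquad\lambda_j:=\kappa^{\max(j-4,\,0)} .
$$
Let $K(\rho):=\exp((\ln\rho)G-\eta\Lambda)$ if $|\ln\rho|\le1$, and $K(\rho):=0$ otherwise. Let $\psi_0$ be $(1-y^2)^3$ scaled to unit norm. Wave-Packet Importance Sampling is the rule
$$
\psi_t:=K(\rho_t)\psi_{t-1},\qquad \beta_t:=\tfrac34\,\Pi_t\|\psi_t\|^2\qquad(t\ge1). \tag{WPIS}
$$
It depends only on $n$, $\gamma$, and the observed ratios. The symmetric matrix $\Pi_t\psi_t\psi_t^\top$ evolves by the linear map $Y\mapsto\rho K(\rho)YK(\rho)^\top$, and $\beta_t$ is $\frac34$ of its trace. WPIS is therefore an $m$-vector rule with $m=(n+5)(n+6)/2$.

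**Proposition 6.1.** *WPIS is admissible on every problem.*

**Theorem 6.2.** *There is a universal constant $c>0$ such that, on every problem and for every $n\ge1$,*
$$
\sigma(\mathrm{WPIS})\ge c\,H^{-2/n}\,\sigma^* .
$$
*In particular, $n=\lceil\ln H\rceil$ gives a constant fraction of $\sigma^*$ with $O(1+\log^2H)$ eligibility vectors.*

The proofs are in Appendices A.3 and A.4. On the critical Coin Problem, a constant number of vectors thus achieves speedup $\Omega(H^{1-\epsilon})$ for any fixed $\epsilon>0$. A constant number of states achieves only $O(\sqrt H)$.

## 7. Conclusion

Under the convergence condition of Daley et al. (2023), bounded trajectory-aware traces can square the speedup of Retrace, up to a constant factor, and can do no more. RBIS attains the long-horizon form of this limit up to an additive constant. The gain requires polynomially many memory states, but only polylogarithmically many eligibility vectors.

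We have not closed the gap between $\Omega(\log\log H)$ and $O(\log^2H)$ vectors. The constant in Theorem 6.2 is very small, so WPIS establishes what is possible and is not yet a practical method. Our results concern expected updates for tabular policy evaluation; we make no claims about control or sample complexity.

## A. Additional Proofs

### A.1. Proof of Lemma 5.1

All expectations are under $\pi$. Let $w_{1:t}:=\prod_{i=1}^tw(X_i)$ and $b_t:=\beta_t/B$. Define
$$
J_t:=\begin{cases}\gamma^tw_{1:t}^2\,b_t^{-\alpha},&\tau>t,\\(1-\zeta)\gamma^\tau w_{1:\tau}^2,&\tau\le t.\end{cases}
$$
We first show that $\mathbb E[J_t]$ is nonincreasing. Condition on $\mathcal F_t$ and on $\tau>t-1$, and write $b=b_{t-1}\in(0,1]$ and $\rho=\rho_t$. Then $\tau>t$ with probability $b_t/(b\rho)$, so the conditional mean of $J_t$ is $\gamma^tw_{1:t}^2$ times
$$
1-\zeta+\frac{b_t^{1-\alpha}-(1-\zeta)b_t}{b\rho}. \tag{5}
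$$
This is nondecreasing in $b_t\in[0,1]$ because $\alpha\le\zeta$, and we know that $b_t\le\min(1,b\rho)$.

If $b\rho\le1$, then (5) is at most $(b\rho)^{-\alpha}$. If $b\rho>1$, it is at most $b^{-\alpha}[(1-\zeta)b^\alpha+\zeta b^{\alpha-1}/\rho]$. The bracket is convex in $\ln b$. It equals $\rho^{-\alpha}$ at $b=1/\rho$ and $1-\zeta+\zeta/\rho$ at $b=1$. In both cases, (5) is at most $b^{-\alpha}f(\rho)$.

Averaging over $A_t$ with (3) gives $\mathbb E[J_t]\le\mathbb E[J_{t-1}]\le\dots\le B^\alpha$. With $T:=\min(\tau,t)$, it follows that
$$
\mathbb E[\gamma^Tw_{1:T}^2]\le B^\alpha/(1-\zeta).
$$
Let $h\ge0$ be a Perron vector of $\gamma P_\pi\operatorname{diag}w$. Its eigenvalue is at least $1$, so $\gamma^tw_{1:t}h(X_t)$ is a submartingale. Optional stopping at the bounded time $T$, followed by Cauchy–Schwarz, gives
$$
h(x)^2\le\mathbb E[\gamma^Tw_{1:T}h(X_T)]^2\le\frac{B^\alpha}{1-\zeta}\,\mathbb E[\gamma^Th(X_T)^2].
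$$
Letting $t\to\infty$ yields $Zh^2\ge(1-\zeta)B^{-\alpha}h^2$. ∎

### A.2. Proof of Theorem 5.4

For a finite action sequence $\omega$, let $\Phi_\omega$ and $\Pi(\omega)$ be its products of matrices and ratios. Restrict to the span of the vectors $\Phi_\omega b$, and quotient by the common kernel of the functionals $u^\top\Phi_\omega$. This preserves the rule and cannot increase $m$. The claimed bound increases with $m$, and $\sigma=1$ if the dimension drops to zero. We may therefore assume that both families span.

For nonempty $\omega$, the entries of $\Phi_\omega$ in bases drawn from these two families are traces of $\omega$ extended by fixed prefixes and suffixes. Since $\beta_t\le\min(1,\Pi_t)$, there is a constant $C$, depending on the rule, with $\|\Phi_\omega\|\le C\min(1,\Pi(\omega))$ for all $\omega$. Taking powers and applying Gelfand's formula removes $C$. For complex coefficients $c_\omega$,
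$$
\operatorname{sr}\Big(\sum_\omega c_\omega\Phi_\omega\Big)\le\min\Big(\sum_\omega|c_\omega|,\ \sum_\omega|c_\omega|\Pi(\omega)\Big). \tag{6}
$$

Let $\bar\Phi:=\sum_a\mu(a)\Phi(a)$ have eigenvalues $1-\theta_i$, ordered so that $|\theta_1|\le\dots\le|\theta_m|$. They lie in the open unit disc, because $\|\bar\Phi^t\|\le C\,\mathbb E_\mu[\sqrt{\Pi_t}]\to0$. For $\kappa>0$, the matrix $R:=(I+\kappa(I-\bar\Phi))^{-1}$ is a geometric mixture of the powers of $\bar\Phi$. Its eigenvalues $\xi_i=1/(1+\kappa\theta_i)$ satisfy
$$
|\xi_i|\le\min\big(1,\ 1/(\kappa|\theta_i|)\big),\qquad|1-\xi_i|\le\kappa|\theta_i| .
$$

**The slowest mode.** Take $\kappa=4m/|\theta_1|$, so that $\sum_i|\xi_i|\le\frac14$. The sequence $\mathbb E_\mu[\beta_t]$ is nonincreasing in $[0,1]$, and hence so is $c_j:=u^\top R^j\bar\Phi b$. Cayley–Hamilton gives $c_{j+m}\le(e^{1/4}-1)c_j\le c_j/3$. Since $(I-\bar\Phi)^{-1}=\kappa\sum_{j\ge1}R^j$,
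$$
\sigma(\beta)\le1+\kappa\sum_{j\ge1}c_j\le1+\frac{6m^2}{|\theta_1|}. \tag{7}
$$

**Spacing of the modes.** Let $g_j:=\max(1,|\theta_j|/d^2)$. We claim that
$$
8dg_j\le1\quad\Longrightarrow\quad j<m\ \text{ and }\ 160m\,g_{j+1}\le(160m\,g_j)^3. \tag{8}
$$
Let $T:=\lfloor(8dg_j)^{-2}\rfloor\ge1$, and let $\Delta$ be the total variation distance between the laws of $T$ actions under $\pi$ and $\mu$. If $D$ is a sum of $T$ independent fair signs, then $\mathbb E|D|\ge\mathbb E[D^2]^{3/2}/\mathbb E[D^4]^{1/2}\ge\sqrt{T/3}$. Using $\ln(1/r)\ge2d$ and $Td^2\le\frac1{64}$,
$$
\Delta=(1-d^2)^{T/2}\,\mathbb E\big|\sinh\big(\tfrac D2\ln\tfrac1r\big)\big|\ge d\sqrt T/2 .
$$

Now take $\kappa=T/m$, and put $F:=\prod_{i>j}(R-\xi_iI)$ and $\epsilon:=\sum_{i>j}|\xi_i|$. Schur triangularization shows that $\operatorname{rank}F\le j$. Also, $F$ is a power series in $\bar\Phi$ whose coefficients have absolute sum at most $e^\epsilon$.

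Split $\bar\Phi^T=\sum_\omega\mu(\omega)\Phi_\omega$ into the part $N_+$ with $\Pi(\omega)>1$ and the remainder $N_-$. Since $\mathbb E_\mu[\Pi_t]=1$, the two bounds in (6) give
$$
\operatorname{sr}(FN_+)\le e^\epsilon\Pr\nolimits_\mu(\Pi_T>1),\qquad\operatorname{sr}(FN_-)\le e^\epsilon\Pr\nolimits_\pi(\Pi_T\le1).
$$
These probabilities sum to $1-\Delta$, and both matrices have rank at most $j$. Therefore $|\operatorname{tr}(F\bar\Phi^T)|\le je^\epsilon(1-\Delta)$. On the other hand,
$$
\operatorname{tr}(F\bar\Phi^T)=\sum_{i\le j}(1-\theta_i)^T\prod_{l>j}(\xi_i-\xi_l).
$$
The $i$-th term is within $e^\epsilon-1$ of $(1-\theta_i)^T\xi_i^{m-j}$, which is within $2T|\theta_j|\le d\sqrt T/4$ of $1$. Comparing the two estimates gives $\Delta\le2(e^\epsilon-1)+d\sqrt T/4$, and so $\epsilon\ge d\sqrt T/16$.

In particular, $j<m$. Since $\epsilon\le m^2/(T|\theta_{j+1}|)$ and $T\ge\frac12(8dg_j)^{-2}$,
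$$
|\theta_{j+1}|\le\frac{16m^2}{dT^{3/2}}\le(160m)^2d^2g_j^3,
$$
which proves (8).

**Conclusion.** By (8), there is a first index $j\le m$ with $8dg_j>1$, and then $1/d\le160m\,g_j\le(160m\,g_1)^{3^{m-1}}$. Thus $1/g_1\le160m\,d^{3^{1-m}}$. If $g_1>1$, the theorem follows from (7). If $g_1=1$, it follows from $\sigma(\beta)\le\sigma(\mathrm{RBIS})\le d^{-2}=d^{-2}/g_1$. ∎

### A.3. Proof of Proposition 6.1

Let $u(y):=1+y/(4\kappa)\in[\frac34,\frac54]$ and $\mathcal Gg:=4\kappa ug'+g/2$, so that $G=\mathsf P\mathcal G$. Every $g=\sum_jg_j\phi_j\in E$ vanishes at $\pm1$. Integration by parts gives
$$
\langle g,\mathcal Gg\rangle=0,\qquad2\langle ug,\mathcal Gg\rangle=-\langle g,ug\rangle. \tag{9}
$$
Hence $G$ is skew-symmetric, $\|K(\rho)\|\le1$, and $\beta_t\le\beta_{t-1}\rho_t$.

For the cap, we use the quadratic form of $Wg:=\mathsf P(ug)$. The weight is even, so $y\phi_j=b_{j+1}\phi_{j+1}+b_j\phi_{j-1}$, with $b_0=0$ and $|b_j|\le1$. Consequently, $ug-Wg=b_{N+1}g_N\phi_{N+1}/(4\kappa)$.

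We also have $\|g'\|\le\sqrt3(N+2)^2\|g\|$. This follows from Cauchy–Schwarz, because the derivative of the $j$-th orthonormal Legendre polynomial has squared norm $j(j+1)(2j+1)/2\le3j^3$. By (9),
$$
\big|2\langle Wg,Gg\rangle+\langle g,Wg\rangle\big|\le2|g_N|\,\|ug'\|\le5(N+2)^2|g_N|\,\|g\|. \tag{10}
$$

The damping absorbs this truncation error. Since $\lambda_j^2+\lambda_{j+1}^2\le2\kappa\lambda_j\lambda_{j+1}$,
$$
\langle Wg,\Lambda g\rangle=\sum_j\lambda_j^2g_j^2+\sum_{j<N}\frac{b_{j+1}(\lambda_j^2+\lambda_{j+1}^2)}{4\kappa}\,g_jg_{j+1}\ \ge\ \frac12\sum_j\lambda_j^2g_j^2\ \ge\ \frac{\lambda_N}2|g_N|\,\|g\|. \tag{11}
$$
We chose $\kappa$ so that $\eta\lambda_N=5(N+2)^2$. Along the flow $\dot g=(xG-\eta\Lambda)g$ with $|x|\le1$, (10) and (11) show that the derivative of $\langle g,Wg\rangle$ is at most $-x\langle g,Wg\rangle$.

Integrating for unit time with $x=\ln\rho_t$ shows that $\Pi_t\langle\psi_t,W\psi_t\rangle$ does not increase. This is also true when $K(\rho_t)=0$. The initial value is $1$ because $\psi_0^2$ is even. Since $u\ge\frac34$, we conclude that $\beta_t\le1$. ∎

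### A.4. Proof of Theorem 6.2

All expectations are under $\pi$, and $C$ denotes universal constants. Let $\xi:=1-\rho^{-1/2}$, and let $\chi(s):=1-\sum_a\sqrt{\pi(a|s)\mu(a|s)}$ be the squared Hellinger distance at $s$. Then $\mathbb E[\xi\mid s]=\chi(s)$ and $\mathbb E[\xi^2\mid s]\le2\chi(s)$.

**WPIS does not stop too early.** The polynomials $\psi_0$, $\mathcal G\psi_0$, and $\mathcal G^2\psi_0$ have degree at most $6$ and vanish at $\pm1$. They therefore lie in $\operatorname{span}(\phi_0,\dots,\phi_4)$, where $\Lambda=I$. In particular, $\|G^i\psi_0\|\le C\kappa^i$ for $i\le2$.

For $x=\ln\rho\in[-1,1]$, write $K(\rho)^\top=e^{-\eta}e^M$ with $M:=-xG-\eta(\Lambda-I)$. We have $M\psi_0=-xG\psi_0$, $M^2\psi_0=x^2G^2\psi_0$, and $\|e^{tM}\|\le1$ for $t\ge0$. Taylor's formula and the estimate $x^2+|x-2\xi|\le C\xi^2$ give
$$
\|K(\rho)^\top\psi_0-\psi_0+2\xi G\psi_0\|\le\eta+C\kappa^2\xi^2 .
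$$
This also holds for $|x|>1$, where $K(\rho)=0$ and $|\xi|>\frac13$. Averaging over the action, we obtain a universal $C_0\ge1$ with
$$
\big\|\mathbb E[K(\rho)^\top\psi_0\mid s]-\psi_0\big\|\le C_0\kappa^2(\eta+\chi(s)). \tag{12}
$$
Let $V_t:=\sum_{i=1}^t(\eta+\chi(S_i))$, $v:=1/(2C_0\kappa^2)$, and $T:=\max\{t\ge0:V_t\le v\}$. The time $T$ is bounded, and the event $\{i\le T\}$ is determined before $A_i$ is drawn. By (12) and $\|\psi_{i-1}\|\le1$,
$$
\mathbb E\langle\psi_0,\psi_T\rangle=1+\sum_{i\ge1}\mathbb E\big[\mathbf 1\{i\le T\}\langle K(\rho_i)^\top\psi_0-\psi_0,\ \psi_{i-1}\rangle\big]\ge1-C_0\kappa^2v=\tfrac12 .
$$
It follows that
$$
\Pr(V_\tau>v)=\Pr(\tau>T)=\mathbb E[q_T]\ge\tfrac34\,\mathbb E\|\psi_T\|^2\ge\tfrac3{16}. \tag{13}
$$

**Comparison with the best rule.** Let $\zeta:=\sigma^*/(2H)\le\frac12$, $\alpha:=\zeta/2$, and $w(s,a):=e^{\zeta\chi(s)/2}$. We have $\rho^{-\alpha}=(1-\xi)^\zeta\le1-\zeta\xi$, and $1-1/\rho\ge\xi$ when $\rho>1$. Hence $f(\rho)\le1-\zeta\xi$, and (3) holds because $e^{\zeta\chi}(1-\zeta\chi)\le1$.

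If $\operatorname{sr}(\gamma P_\pi\operatorname{diag}w)\ge1$, then Lemma 5.1 would give $\sigma^*\le\zeta H=\sigma^*/2$, which is impossible. Therefore $h:=\sum_{t\ge0}(\gamma P_\pi\operatorname{diag}w)^t\mathbf 1$ is finite and positive, and $\gamma^tw_{1:t}h(X_t)$ is a nonnegative supermartingale. Cauchy–Schwarz, optional stopping, and (13) give
$$
(Z\sqrt h)(x)^2\le\mathbb E[\gamma^\tau w_{1:\tau}h(X_\tau)]\;\mathbb E[\gamma^\tau/w_{1:\tau}]\le h(x)\,\mathbb E[e^{-\zeta V_\tau/2}]\le h(x)\Big(1-\frac{3\zeta v}{64}\Big).
$$
Thus $\operatorname{sr}(Z)\le1-3\zeta v/128$, which means $\sigma(\mathrm{WPIS})\ge3v\sigma^*/256$. The theorem follows from $\kappa\le245H^{1/n}$. ∎

## B. Details of Example 5.6

Fix $r\in(0,1)$, with $d=(1-r)/(1+r)$ as in Section 3. The states are $0,\dots,N$. From state $j$, action $a_1$ leads to $\max(j-1,0)$ and action $a_2$ leads to $\min(j+1,N)$. In states $j\ge1$, the policies are those of the Coin Problem. In state $0$, let $\mu(a_2|0)=1-\epsilon$ and $\pi(a_2|0)=r(1-\epsilon)$. Let $\nu$ be the stationary distribution of the irreducible chain $P_\pi$.

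**Retrace.** The stopping time has finite mean, so $\sigma_R$ stays bounded and $z_R\to1$ as $\gamma\to1$. In (4), $w$ then tends to $1$, and the normalized vector $h$ tends to a constant by irreducibility. Integrating (4) against $\nu$ gives
$$
\sigma_R=\frac{z_R\,\nu(h)}{\gamma\,\nu(kh)}\ \longrightarrow\ \frac1{\nu(k)} .
$$

**RBIS.** Let $J_t:=S_{t+1}$ and $x_0:=(0,a_1)$. Induction shows that $\beta_t\le r^{J_t-\min_{i\le t}J_i}$. A cut at time $t$ therefore requires either $X_t=x_0$ or $J_t<\min_{i<t}J_i$.

List $x_0$ first, and order the other pairs by their next state. Then $Z$ is triangular, and its only nonzero diagonal entry is $Z(x_0,x_0)$, which is also the sum of its row. Thus $\sigma(\mathrm{RBIS})=L(x_0)$, which tends to $\mathbb E_\pi[\tau\mid X_0=x_0]$. This is at least the mean return time $1/\nu(x_0)$.

**The limit.** Let $N\to\infty$ and $\epsilon\to0$. By detailed balance, the stationary mass of the states $j\ge1$ tends to $r/d$ times the mass of state $0$. The latter therefore tends to $1/\bar\sigma$, where
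$$
\bar\sigma:=1+\frac rd=\frac{1+r^2}{1-r}.
$$
This takes every value in $(1,\infty)$ as $r$ varies. The mean of $k$ tends to $1-r$ in state $0$ and equals $d$ elsewhere, so $\nu(k)\to1/\bar\sigma$. Finally,
$$
\frac1{\nu(x_0)}\ \longrightarrow\ \frac{\bar\sigma}{1-r}=\frac{\bar\sigma^2}2+\bar\sigma-\frac{1+r^2}2>\frac{\bar\sigma^2}2+\bar\sigma-1 .
$$
All sufficiently late members of the sequence therefore satisfy the claimed inequality. ∎
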